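# Cross-Scale Expansion: The Temporal Resolution Limit of Continuous-Time Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how precisely the structure of a continuous-time dynamic network can be estimated at a single instant. Suppose $n$ nodes interact through Poisson processes with $\beta$-Hölder intensities, and each node takes part in about $D$ events. Nodes may move individually, and no low-rank structure is assumed. A node's trajectory cannot be estimated faster than $D^{-\beta/(2\beta+1)}$, and no snapshot, of any width, gives the second eigenvalue of the intensity matrix faster than $D^{-\beta}$. We show that every analytic summary of the intensity matrix, including this eigenvalue, can nevertheless be estimated at the rate $(nD)^{-\beta/(2\beta+1)}$ once $D\ge\log^{2+1/\beta}n$. This is optimal even for a block model with known communities. The rate remains polynomial in $n$ at large constant degree. Collective structure can therefore be resolved on time scales at which almost every node is silent. We also find the minimax rate for averages of $C^s$ functions over the node trajectories, and obtain estimators of the time at which a community splits and of the speed of polarisation.

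## 1 Introduction

To describe a dynamic network at time $t$, one usually aggregates the events near $t$ into a graph. A wide window blurs the dynamics, and a narrow one leaves a graph too sparse to analyse. This appears to set a limit on temporal resolution, namely the time between successive events of a typical node.

Modell et al. [1] introduced Intensity Profile Projection (IPP), which represents each node by a continuous trajectory. Their theory requires order $\log^3n$ events per node in every time bin, and they expect this requirement to be necessary. They also ask how to quantify *collective* phenomena, such as the moment at which communities split, or polarisation regarded as a derivative. If such quantities are read off estimated trajectories, their guarantees are those of a single node, which are only logarithmic in $n$ for a sparse network.

In this paper we show that collective quantities obey a different limit. Write $\gamma=\beta/(2\beta+1)$. Our main results are:

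1. *Full borrowing of strength.* Every analytic summary of the intensities can be estimated with error $(nD)^{-\gamma}$, as if all $nD$ events measured one curve (Theorem 1).
2. *The role of smoothness.* For the average of a $C^s$ function over the IPP trajectories, the minimax error is $(nD)^{-\gamma}+\{(\log n/D)^\gamma/\log n\}^s$ (Theorem 2).
3. *A barrier for snapshots.* The first rate is optimal, and an estimator based on one snapshot can be forced to have error $D^{-\beta}$ (Theorem 3).

For Lipschitz intensities and $D=\log^3n$, the best snapshot has worst-case error at least of order $\log^{-3}n$, while our estimator has error of order $n^{-1/3}/\log n$.

The idea is that a nonlinear summary is a sum of products of intensities, and the factors of a product need not be estimated with the same bandwidth. Bias and variance depend only on the *product* of the bandwidths. An event observed at very fine resolution is informative when it is combined with other events observed at coarse resolution.

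**Related work.** Romero et al. [2] use wavelets to resolve fast changes in the affinities between latent factors. They assume that all the intensity matrices share one low-dimensional subspace, so that, given the subspace, the affinities are linear in the intensities. This excludes the individual motion of nodes, which is the main difficulty here. Corneck et al. [3] estimate moving latent positions from a histogram with many events per node per bin. Other work estimates the whole probability matrix [4, 5] or time-varying memberships [6]. For static graphs, cycle counts [7] and asymmetrisation [8] give eigenvalue estimates much more accurate than the estimated matrix. Applied to one window, they remain subject to Theorem 3.

We borrow several tools from functional estimation. Unbiased estimation of a Taylor polynomial about a pilot is classical; see Koltchinskii and Li [9], whose bounds need a base estimator that is accurate in norm. At our resolution, the natural estimator is far from accurate in a sparse network. Restricting a product of resolutions is the hyperbolic cross of Smolyak [10], and Robins et al. [11] use such a truncation for fixed-order $U$-statistics. Cai and Yuan [12] found a second-order relative of our phenomenon: the covariance of sparsely sampled smooth curves is estimable at nearly a one-dimensional rate. Theorem 2 uses polynomial approximation and moment matching in the manner of [13, 14]. Our contribution is to control the truncation to all orders, for arbitrary analytic functions of a sparse matrix-valued process, and to identify the resulting limits.

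## 2 Cross-Scale Expansion

**Data.** We observe events $(i,j,u)$, with $1\le i<j\le n$ and $u\in[0,1]$. Let $\mathcal E_{ij}$ be the event times of the pair $i,j$.

**Model.** As in [1], the $\mathcal E_{ij}$ are independent Poisson processes. Their intensities are $\rho w_{ij}(t)$, where $w_{ij}=w_{ji}\in[0,1]$, $w_{ii}=0$, and $\rho\le1$ is known. We set
$$D=n\rho,\qquad W(t)=\big(w_{ij}(t)/n\big)_{i,j}.$$
A *path* is a bounded measurable map $V$ from $[0,1]$ to the complex symmetric $n\times n$ matrices. We use the norms
$$\|V\|=\sup_t\|V(t)\|_2\ \le\ \|V\|_{\max}=n\sup_t\max_{i,j}|V_{ij}(t)|.$$
A *summary* is a real function $F$ of a real path, such as an eigenvalue of $V(t)$. The target is $F(W)$.

**Procedure.** Split the events at random into two halves.

1. **Pilot estimation.** From the first half, compute a rough estimate $\widetilde W$. Let $P$ be the Taylor polynomial of $F$ at $\widetilde W$, of degree $K=\lceil\log_2n\rceil$.
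2. **Truncation across scales.** Expand $P$ over temporal resolutions, and discard the terms whose total resolution is too high. Call the result $P^\sharp$.
3. **Jackknife.** From the second half, compute an unbiased estimate $\mathcal J(P^\sharp)$ of $P^\sharp(W)$.

The output $\hat F$ is $\mathcal J(P^\sharp)$ clipped to $[-2B,2B]$, where $B$ is the bound in Assumption 2 below. If $P$ does not exist, the output is zero.

### 2.1 Pilot estimation

The pilot needs only constant accuracy. Divide $[0,1]$ into a large constant number $M_0$ of equal bins, and let $A_m$ be $2M_0/D$ times the count matrix of bin $m$. On that bin, let $\widetilde W$ minimise $\|A_m-V\|_G$ over real symmetric $V$ with entries in $[0,1/n]$. Here $\|\cdot\|_G$ is Grothendieck's semidefinite relaxation of the $\infty\to1$ norm, which was used for sparse graphs in [15].

### 2.2 Truncation across scales

Set
$$M=\lceil D^{1/(2\beta+1)}\rceil,\qquad J=\lceil \log_2 n/(2\beta+1)\rceil .$$
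Let $\Pi_j$ be the $L^2$ projection onto piecewise polynomials of degree less than $\beta$ on $M2^j$ equal bins, with kernel $\Pi_j(t,u)$. It acts entrywise on paths, and is a histogram when $\beta\le1$. For $z\in\mathbb C^J$ define
$$T_z=\Pi_0+\sum_{j=1}^Jz_j(\Pi_j-\Pi_{j-1}).$$
For a polynomial $R$ on paths, write $R(T_zV)=\sum_\alpha R_\alpha(V)z^\alpha$. Summing all the coefficients gives $R(\Pi_JV)$. We keep only some of them:
$$R^\sharp=\sum_{\langle\alpha\rangle\le J}R_\alpha,\qquad \langle\alpha\rangle=\sum_jj\alpha_j .$$
This is a polynomial in $\Pi_JV$ of degree at most that of $R$.

### 2.3 Jackknife

Give each event of the second half an independent uniform colour in $[K]$, as in colour-coding [16]. For nonempty $S\subseteq[K]$, let
$$\hat W_S(t)_{ij}=\frac{2K}{D|S|}\sum_{u\in\mathcal E_{ij}\text{ with colour in }S}\Pi_J(t,u),\qquad \hat W=\hat W_{[K]}.$$
For a polynomial $Q$ of degree at most $K$, define
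$$\mathcal J(Q)=\sum_{\emptyset\ne S\subseteq[K]}(-1)^{K-|S|}\frac{|S|^K}{K!}\,Q(\hat W_S).$$
For polynomials of higher degree, we use as many colours as the degree.

**Lemma 1.** *Let $G$ be a circularly symmetric complex Gaussian path whose covariance is $e=\exp(1)$ times that of $\hat W$. Then*
$$\mathbb E\mathcal J(Q)=Q(\Pi_JW),\qquad \operatorname{Var}\mathcal J(Q)\le\mathbb E|Q(\Pi_JW+G)-Q(\Pi_JW)|^2 .$$

The lemma, proved in Appendix B, replaces sparse Poisson noise by Gaussian noise however few events each bin contains. For the examples below, the whole procedure runs in polynomial time (Appendix A).

## 3 Estimation theory

**Notation.** Put
$$\gamma=\frac{\beta}{2\beta+1},\qquad \epsilon_0=D^{-\gamma},\qquad \epsilon_n=(nD)^{-\gamma},\qquad a_n=(\log n/D)^\gamma .$$
The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on the fixed parameters $\beta,L,r,B,d,\delta,s$ introduced below. The estimators may use these parameters, and $n$ is assumed sufficiently large. We write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. A function is $\beta$-Hölder with constant $L$ if its derivative of order $\ell=\lceil\beta\rceil-1$ is $(\beta-\ell)$-Hölder with that constant.

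Our only assumption on the dynamics concerns one pair at a time.

**Assumption 1** (Smooth intensities). Each $w_{ij}$ is $\beta$-Hölder with constant $L>0$.

**Assumption 2** (Analytic summary). On the ball $\|V-W\|<r$, where $r\le1$, the summary $F$ has a holomorphic extension bounded by $B$.

To treat IPP, let $\Sigma(V)=\int_0^1V(t)^2dt$, and let $U$ contain the leading $d$ orthonormal eigenvectors of $\Sigma(W)$. The population trajectories of [1], divided by $\rho\sqrt n$, are
$$X_i(t)=\sqrt n\,U^\top W_i(t),$$
where $W_i(t)$ is the $i$th row of $W(t)$. They lie in the unit ball.

**Assumption 3** (Eigengap). The $d$th and $(d+1)$th largest eigenvalues of $\Sigma(W)$ differ by at least $\delta$.

Assumption 2 holds for the following summaries, by the Riesz projection formula (Appendix C.1):

- any eigenvalue of $W(t)$ separated by a constant from the others, such as the second, a measure of polarisation;
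- the overlap between isolated eigenspaces of fixed dimension at two times;
- under Assumption 3, the mean squared displacement $n^{-1}\sum_i|X_i(t)-X_i(t')|^2$, and $\det(U^\top W(t)U)$.

**Theorem 1.** *There are constants $C,D_0$ such that, under Assumptions 1 and 2 and for $D\ge D_0$,*
$$\|\hat F-F(W)\|_{L^2}\lesssim (nD)^{-\gamma}\,n^{CD^{-\gamma}} .$$
*In particular, the error is $\lesssim(nD)^{-\gamma}$ if $D\ge\log^{2+1/\beta}n$. If moreover $D/\log^{2+1/\beta}n\to\infty$, then*
$$\hat F-F(W)=dF(W)[\hat W-W]+o_{\mathbb P}(\epsilon_n).$$

For an eigenvalue at time $t$, the last statement says that $\hat F$ behaves like $v^\top\hat W(t)v$, where $v$ is the *true* eigenvector at that instant. Not knowing this moving vector costs nothing to first order.

The finest bins have width about $(nD)^{-1/(2\beta+1)}$. When $D=o(n^{1/(2\beta)})$, a given node has no event in a given finest bin with probability tending to one.

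Our second theorem describes the cloud of trajectories through general test functions. As in [1], the trajectories are defined up to one orthogonal transformation.

**Theorem 2.** *Suppose $s>0$, $D\ge\log^{2+1/\beta}n$, and Assumptions 1 and 3 hold. There is a random orthogonal matrix $O$ such that, for every $t$ and every $\phi$ with $\|\phi\|_{C^s(\mathbb R^d)}\le1$, some estimator satisfies*
$$\Big\|\hat\Psi-\frac1n\sum_{i=1}^n\phi(OX_i(t))\Big\|_{L^2}\lesssim (nD)^{-\gamma}+\Big(\frac{a_n}{\log n}\Big)^s.$$
*Conversely, let $d=2$ and $\delta\le1/25$. For each $n,D,t$, there is a rotation-invariant $\phi$ with $\|\phi\|_{C^s}\le1$ for which every estimator has worst-case error of at least this order.*

For $D=n^\theta$, the rate $(nD)^{-\gamma}$ is thus attainable for the whole $C^s$ ball exactly when $s\ge1+1/\theta$. For polylogarithmic $D$, no finite smoothness guarantees a polynomial rate. Neither theorem requires incoherence, or the bound on residuals assumed in [1].

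### 3.1 A bias-variance trade-off

The following informal calculation explains the truncation. The level-$j$ component of $W$ has size $\epsilon_02^{-\beta j}$. The corresponding Gaussian noise has norm $\epsilon_02^{j/2}$, and is smaller by $n^{-1/2}$ in any fixed direction. A term of order $m$ at levels $j_1,\dots,j_m$, with sum $k$, therefore has
$$\text{size}\approx\epsilon_0^m2^{-\beta k},\qquad\text{standard deviation}\approx n^{-1/2}\epsilon_0^m2^{k/2}.$$
These balance at $k=J$, whatever $m$ is. There are $\binom{k-1}{m-1}$ ways to choose the levels, so all orders together cost a factor $(1+C\epsilon_0)^J$. That factor is bounded when $\epsilon_0\log n\le1$, which is the degree condition in Theorem 1.

## 4 Splitting times and polarisation

**Corollary 1.** *Suppose Assumption 1 holds, the summaries $F_t$, $t\in[0,1]$, satisfy Assumption 2 with common constants, and $D\ge\log^{2+1/\beta}n$. Write $f(t)=F_t(W)$. The bounds below may also depend on the constants in their hypotheses.*

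*(a) Suppose $f(t)\le C\epsilon_n$ for $t\le\tau$, and $f(t)\ge c(t-\tau)-C\epsilon_n$ for $t\ge\tau$. For each $\alpha>0$, some estimator has $|\hat\tau-\tau|\le C_\alpha\epsilon_n$ with probability at least $1-\alpha$.*

*(b) If $\beta>1$ and $f$ is $\beta$-Hölder, then $f'(t)$ can be estimated with $L^2$ error $\lesssim(nD)^{-(\beta-1)/(2\beta+1)}$.*

*(c) If $f$ is $\beta$-Hölder and $D\ge\log^{3+1/\beta}n$, some estimator has $\sup_t|\hat f(t)-f(t)|\lesssim(\log n/nD)^\gamma$ with probability at least $1-1/n$.*

### 4.1 Example: a bifurcating network

Suppose that until time $\tau$ there is one community, with $w_{ij}(t)=x_i(t)x_j(t)$ for individually varying $x_i(t)\in[0,1]$, and that a second direction then emerges. Take $d=2$ and $f(t)=\det(U^\top W(t)U)$, under Assumption 3. Before $\tau$, the matrix $W(t)$ has rank one apart from its diagonal, so $f(t)=O(1/n)$. If $f$ then grows at least linearly, as it does in the bifurcating block model of [1], part (a) locates the split to within $O_{\mathbb P}(\epsilon_n)$. No instantaneous eigengap is needed at the split.

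### 4.2 Method comparison

Let $\mathcal W_2$ consist of the networks satisfying Assumption 1 for which the second largest eigenvalue $\lambda_2(W(t))$ is at least $1/10$ from all the others. Theorem 1 applies to this class.

**Theorem 3.** *Fix $t$ and let $D\ge1$.*

*(a) Every estimator of $\lambda_2(W(t))$ has worst-case $L^2$ error $\gtrsim(nD)^{-\gamma}$ over $\mathcal W_2$. This holds already for block models with two known communities.*

*(b) Let $I\subseteq[0,1]$ be any deterministic interval. Every estimator that uses only the counts $|\mathcal E_{ij}\cap I|$ has worst-case $L^2$ error $\gtrsim D^{-\beta}$ over $\mathcal W_2$.*

*(c) Under Assumptions 1 and 3, with $d=2$ and $\delta\le1/25$, every estimator of $|X_1(t)|$ has worst-case $L^2$ error $\gtrsim D^{-\gamma}$.*

For Lipschitz intensities and $D\ge\log^3n$, the comparison is as follows.

| Target | Data used | Worst-case error |
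|---|---|---|
| One trajectory | All events | $\gtrsim D^{-1/3}$ |
| Second eigenvalue | One snapshot of any width | $\gtrsim D^{-1}$ |
| Second eigenvalue | All events | $\asymp(nD)^{-1/3}$ |

## 5 Discussion

The activity of individual nodes limits how well they can be tracked. For analytic summaries, the limit is set by the total number of events in the network. Reaching it requires combining several time scales within one statistic.

Some questions remain open. We do not know whether the factor $n^{CD^{-\gamma}}$ is needed below the degree threshold of Theorem 1. Our estimators take $\beta$ as known, and the one in Theorem 2 is not shown to run in polynomial time. We have not optimised constants or run experiments. Finally, Lemma 1 uses the independence of thinned Poisson processes, so self-exciting interactions would need another argument.

## References

[1] A. Modell, I. Gallagher, E. Ceccherini, N. Whiteley and P. Rubin-Delanchy. Intensity Profile Projection: a framework for continuous-time representation learning for dynamic networks. *NeurIPS*, 2023.

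[2] R. Romero, T. De Bie, N. Heard and A. Modell. Multiresolution analysis and statistical thresholding on dynamic networks. *NeurIPS*, 2025.

[3] J. Corneck, E. Cohen and F. Sanna Passino. Spectral embedding of inhomogeneous Poisson processes on multiplex networks. arXiv:2601.16784.

[4] M. Pensky. Dynamic network models and graphon estimation. *Ann. Statist.*, 2019.

[5] J. Lee, T. Li and A. Rothman. Nonparametric estimation of time-varying network connections by multi-stage smoothing. arXiv:2605.06862.

[6] K. Lin and J. Lei. Dynamic clustering for heterophilic stochastic block models with time-varying node memberships. arXiv:2403.05654.

[7] E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 2015.

[8] Y. Chen, C. Cheng and J. Fan. Asymmetry helps: eigenvalue and eigenvector analyses of asymmetrically perturbed low-rank matrices. *Ann. Statist.*, 2021.

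[9] V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[10] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR*, 1963.

[11] J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.*, 2017.

[12] T. Cai and M. Yuan. Nonparametric covariance function estimation for functional and longitudinal data. Technical report, 2010.

[13] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[14] Y. Han, J. Jiao and T. Weissman. Local moment matching. *COLT*, 2018.

[15] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probab. Theory Related Fields*, 2016.

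[16] N. Alon, R. Yuster and U. Zwick. Color-coding. *J. ACM*, 1995.

[17] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.*, 1961.

[18] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[19] A. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Appendix

## A Computational complexity

Substituting $z_j=x^j$ turns $P(T_zV)$ into a univariate polynomial of degree at most $KJ$. The sum of its first $J+1$ coefficients is $P^\sharp(V)$, which can therefore be computed from $KJ+1$ evaluations of $P$. The jackknife has fewer than $2n$ terms. In total we need $M_0$ semidefinite programmes and $O(n\log^2n)$ evaluations of $P$. For the listed examples, $P$ is a matrix perturbation series of order $K$, computable in polynomially many arithmetic operations.

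## B Proof of Lemma 1

Write $\bar W=\Pi_JW$. By Poisson thinning, the paths $Y_l=\hat W_{\{l\}}$ are independent and identically distributed, with mean $\bar W$ and average $\hat W$. Choose an injective linear map $\Xi$ with $\Xi\Xi^\top=\operatorname{Cov}(\hat W)$. Then
$$Y_l=\bar W+\sqrt K\,\Xi\xi_l,\qquad G=\sqrt e\,\Xi g,$$
where the $\xi_l$ are independent, centred, real vectors with identity covariance, and $g$ is a standard complex Gaussian vector. Expand
$$Q(\bar W+\Xi x)=\sum_\alpha c_\alpha x^\alpha=\sum_{m\le K}q_m(x,\dots,x),$$
with $q_m$ symmetric and $m$-linear.

Apply the polarisation identity to the homogeneous polynomial $(y,V)\mapsto y^KQ(V/y)$ at the points $(1,Y_l)$. It shows that $\mathcal J(Q)$ is the value at $(Y_1,\dots,Y_K)$ of the unique symmetric multi-affine function whose diagonal is $Q$. Hence
$$\mathcal J(Q)=\sum_{m=0}^K\binom Km^{-1}K^{m/2}\sum_{|S|=m}q_m(\xi_l:l\in S).$$
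The terms are orthogonal, and $\mathbb E|q_m(\xi_1,\dots,\xi_m)|^2=\sum_{|\alpha|=m}\alpha!|c_\alpha|^2/m!$. So the mean is $c_0=Q(\bar W)$, and
$$\operatorname{Var}\mathcal J(Q)=\sum_{m\ge1}\frac{K^m(K-m)!}{K!}\sum_{|\alpha|=m}\alpha!|c_\alpha|^2\le\sum_{\alpha\ne0}e^{|\alpha|}\alpha!|c_\alpha|^2 .$$
Here we used $K!/(K-m)!\ge(K!)^{m/K}\ge(K/e)^m$. The monomials $g^\alpha$ are orthogonal, with squared norms $\alpha!$ [17]. The right side therefore equals $\mathbb E|Q(\bar W+G)-Q(\bar W)|^2$. ∎

## C Proof of Theorem 1

### C.1 Prerequisites

We use Cauchy's estimates along complex lines, and the Schwarz lemma: a holomorphic map bounded by $b$ on a ball of radius $r$ differs from its central value by at most $2bx/r$ at distance $x$.

We also use the Gaussian Poincaré inequality [18]. For a polynomial $f$ of a standard real Gaussian vector and $p\ge2$,
$$\|f-\mathbb Ef\|_{L^p}\lesssim\sqrt p\,\big\||\nabla f|\big\|_{L^p}.$$

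Let $V_0$ be a real path with $\|V_0\|\le1$, such that $\Sigma(V_0)$ has $d$th eigengap at least $\delta/2$ and leading eigenvectors $U_0$. Take a contour of bounded length around the leading eigenvalues, at distance at least $\delta/4$ from the spectrum, and define
$$\mathcal P(V)=\frac1{2\pi i}\oint(x-\Sigma(V))^{-1}dx,\qquad U(V)=\mathcal P(V)U_0\big(U_0^\top\mathcal P(V)U_0\big)^{-1/2}.\tag{1}$$
We have $\|\Sigma(V)-\Sigma(V_0)\|_2\le3\|V-V_0\|$ when $\|V-V_0\|\le1$. The Neumann and binomial series thus show that $U(V)$ is holomorphic, with $\|U(V)\|_2\le2$, on a ball whose radius depends only on $\delta$. For real $V$, it is an orthonormal basis of the leading eigenspace. The same construction applies to isolated eigenspaces of $V(t)$. This verifies the examples in Section 3.

### C.2 Setup

Random splitting produces independent networks with the same $W$ and proportionally smaller $D$. Using a constant fraction of the events therefore changes only constants.

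Allow any $1\le M\lesssim n$, and any $J$ between $0$ and the value in Section 2.2. Define
$$|z|_\theta=\sum_j\theta^j|z_j|,\qquad \nu(z)=\sqrt{M/D}\,(1+|z|_{\sqrt2}),\qquad Y_z=T_zW+T_zG.$$
The projections reproduce polynomials of degree less than $\beta$ and are uniformly bounded in the supremum norm. Taylor's theorem gives
$$\|\Pi_jW-W\|_{\max}\lesssim(M2^j)^{-\beta},\qquad \|T_zW-W\|_{\max}\lesssim M^{-\beta}(1+|z|_{2^{-\beta}}).\tag{2}$$
Also $\int\Pi_j(t,u)^2du\lesssim M2^j$, so each entry of $T_z\hat W(t)$ has variance $\lesssim\nu(z)^2/n$. The entries above the diagonal are independent. Hence, for complex unit vectors $x,y$,
$$\operatorname{Var}\big(x^\top T_z\hat W(t)y\big)\lesssim\nu(z)^2/n,\qquad\text{and so}\qquad\|T_z\Xi g\|\lesssim\nu(z)n^{-1/2}|g|\ \text{ for all }g.\tag{3}$$
Finally, for a constant $r_0\in(0,1]$ and a degree $K\lesssim\log n$, put
$$\Gamma(V)=\max(1,\|V-W\|/r_0)^K .$$

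### C.3 Technical propositions

These propositions are proved in Appendix F. The first two control the pilot and the Taylor polynomial.

**Proposition 1.** *For suitable constants $M_0,D_0$ depending on $r_0$, and $D\ge D_0$, we have $\|\widetilde W-W\|\le r_0$ with probability at least $1-e^{-n}$.*

**Proposition 2.** *Suppose $\|\widetilde W-W\|\le r_0$. Let $H$ be holomorphic, with values in a finite-dimensional normed space, and bounded by $b$ on $\|V-\widetilde W\|<8r_0$. Its degree-$K$ Taylor polynomial $P$ at $\widetilde W$ satisfies $\|P-H\|\le b2^{-K}$ on $\|V-W\|\le2r_0$. Moreover, $\|dP(V)\|\le2b\Gamma(V)/r_0$ for all $V$.*

For a small constant $c_*$ depending on $r_0$, call $z$ *admissible* if $\|T_zW-W\|_{\max}\le r_0/2$ and $\nu(z)\le c_*$.

**Proposition 3.** *For admissible $z$ and $2\le p\lesssim\log n$, we have $\|\Gamma(Y_z)\|_{L^p}\le2$ and $\mathbb E\|T_zG\|^4\lesssim\nu(z)^4$. For every scalar polynomial $R$,*
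$$\|R(Y_z)-R(T_zW)\|_{L^p}\lesssim\sqrt p\,\nu(z)n^{-1/2}\,\big\|\|dR(Y_z)\|\big\|_{L^p}.$$

The next proposition controls all orders of the expansion at once. We apply it to both the bias and the noise.

**Proposition 4.** *Let $f=\sum f_\alpha z^\alpha$ be a polynomial with values in a complex normed space. Suppose $\|f(z)\|\le b$ whenever $|z|_\theta\le1/\eta$. Then, for $k\ge1$,*
$$\sum_{\langle\alpha\rangle=k}\|f_\alpha\|\le b\,e\eta\,\theta^k(1+e\eta)^{k-1}.$$

Let $\eta_0=\min\{1,(2^{\beta/2}-1)/e\}$, and let $C_*$ be twice the larger constant in (2).

**Proposition 5.** *Take $J$ as in Section 2.2 and $0<\eta\le\eta_0$. Suppose that a scalar polynomial $R$ satisfies*

*(i) $|R(V)|\le b$ whenever $\|V-W\|_{\max}\le C_*M^{-\beta}/\eta$;*

*(ii) $\|R(Y_z)-R(T_zW)\|_{L^2}\le b\eta n^{-1/2}(1+|z|_{\sqrt2})$ whenever $|z|_{\sqrt2}\le1/\eta$.*

*Then $\|\mathcal J(R^\sharp)-R(W)\|_{L^2}\lesssim b\eta\,n^{-\gamma+4\eta}$.*

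### C.4 Bounding the error

Take $r_0=r/9$, and condition on a pilot satisfying Proposition 1. Because of clipping, the failure event contributes $\lesssim e^{-n/2}$ to the $L^2$ error. Proposition 2 gives
$$|P(W)-F(W)|\le B/n\le B\epsilon_n,\qquad\|dP\|\lesssim\Gamma,$$
and $|P|\le2B$ on $\|V-W\|\le2r_0$.

Our choice of $M$ gives $M^{-\beta}\asymp\sqrt{M/D}\asymp\epsilon_0$. Set $\eta=C_1\epsilon_0$ for a large constant $C_1$, and enlarge $D_0$ so that $\eta\le\eta_0$. The radius in (i) is $\lesssim1/C_1$. For $z$ as in (ii), both $\|T_zW-W\|_{\max}$ and $\nu(z)$ are $\lesssim1/C_1$, so $z$ is admissible.

Thus (i) holds with $b\lesssim1$, and so does (ii), by Proposition 3. Proposition 5 bounds the error by a constant times $\epsilon_0n^{-\gamma+4C_1\epsilon_0}$, which is the first claim. The second follows because $D\ge\log^{2+1/\beta}n$ means $\epsilon_0\log n\le1$.

### C.5 Linearisation

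Suppose $\omega=\epsilon_0\log n\to0$. Let $A(V)=P(W)+dP(W)[V-W]$ and $R=P-A$. Since $A$ is affine, $\mathcal J(A^\sharp)=A(\hat W)$.

We have $\|dR(V)\|\lesssim\|V-W\|\,\Gamma(V)$. This follows from the Schwarz lemma for $\|V-W\|\le r_0$, and from Proposition 2 otherwise.

Take $\eta=1/\log n$. The radius in (i) is $\lesssim\omega$, so $|R|\lesssim\omega^2$ on that ball. For $z$ as in (ii), we have $\mathbb E\|Y_z-W\|^4\lesssim\omega^4$. Proposition 3 and Cauchy–Schwarz then give (ii) with $b\lesssim\omega^2$. Therefore
$$\|\mathcal J(R^\sharp)\|_{L^2}\lesssim\omega^2\eta n^{-\gamma}=\omega\epsilon_n.$$

By (2) and (3), any linear functional of norm at most one, applied to $\hat W-W$, has $L^2$ norm $\lesssim\epsilon_n$. Cauchy's estimate gives $\|dP(W)-dF(W)\|\lesssim1/n$, so we may replace $dP$ by $dF$. Finally, $|P(W)-F(W)|\le B/n=o(\epsilon_n)$, and clipping is inactive with probability tending to one. ∎

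## D Proofs of the upper bound in Theorem 2 and of Corollary 1

### D.1 Setup

Split the events into three parts. Use the first for the pilot, with $r_0$ small in terms of $\delta$, and condition on its success. Then $\Sigma(\widetilde W)$ has eigengap at least $\delta/2$. Apply (1) with $V_0=\widetilde W$, and define
$$X(V)=\sqrt n\,V(t)U(V).$$
The rows of $X(W)$ are $OX_i(t)$, for an orthogonal $O$ that does not depend on $t$ or $\phi$. On $\|V-\widetilde W\|<8r_0$, we have $\|X(V)\|_{\mathrm F}\lesssim\sqrt n$ and $|X_i(V)|\lesssim\|V\|_{\max}$.

Let $Z$ be the Taylor polynomial of $X$ at $\widetilde W$, of degree $K\asymp\log n$ chosen so that $\sqrt n2^{-K}\le n^{-1-1/s}$. By Proposition 2, replacing $X(W)$ by $Z(W)$ changes the target by $\lesssim1/n$, and
$$\|dZ(V)[H]\|_{\mathrm F}\lesssim\sqrt n\,\Gamma(V)\|H\|.\tag{4}$$
Each row $Z_i$ is bounded by a constant on $\|V-W\|_{\max}\le r_0$. On that ball, the Schwarz lemma gives
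$$|Z_i(V)-Z_i(W)|\lesssim\|V-W\|_{\max}.\tag{5}$$
Combining (4), (5) and Proposition 3, for admissible $z$ and $2\le p\lesssim\log n$,
$$\|Z_i(Y_z)-Z_i(W)\|_{L^p}\lesssim\|T_zW-W\|_{\max}+\sqrt p\,\nu(z).\tag{6}$$

### D.2 Rough positions

Divide the second part into $\lceil C\log n\rceil$ independent networks, each with $D'\asymp D/\log n$. On each, take $J=0$ and $M\asymp D'^{1/(2\beta+1)}$, and compute $\mathcal J(Z_i)$. By Lemma 1, (2) and (6), its $L^2$ error for $Z_i(W)$ is $\lesssim a_n$.

Let $x_i$ be the coordinatewise median of these estimates. Chebyshev's and Hoeffding's inequalities give
$$\max_i|x_i-Z_i(W)|_\infty\le a:=C'a_n$$
with probability at least $1-n^{-2}$. We condition on this event. The final estimator is clipped to $[-1,1]$, so failure contributes $\lesssim1/n$.

### D.3 Local polynomial approximation

Let $\phi_i$ be the Taylor polynomial of $\phi$ at $x_i$, of degree $\lceil s\rceil-1$. The function $y\mapsto a^{-s}(\phi-\phi_i)(x_i+ay)$ has bounded $C^s$ norm on $[-1,1]^d$. Jackson's theorem [19] states that such a function can be approximated uniformly, to within $\lesssim k^{-s}$, by a polynomial $q_i$ of degree at most $k$.

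The $q_i$ are bounded on the cube. Expanding them in products of Chebyshev polynomials, and using Cauchy's estimate for the gradient, gives
$$|q_i(y)|+|\nabla q_i(y)|\le\{C(1+|y|)\}^k,\qquad y\in\mathbb C^d.\tag{7}$$
Define $y_i(V)=(Z_i(V)-x_i)/a$ and
$$R_1(V)=\frac1n\sum_i\phi_i(Z_i(V)),\qquad R_2(V)=\frac1n\sum_iq_i(y_i(V)).$$
Then $R_1(W)+a^sR_2(W)$ is within $\lesssim(a/k)^s+1/n$ of the target. We estimate the two terms from the third part of the data, using Proposition 5.

For $R_1$, take $M$ and $\eta$ as in Appendix C.4. By (5), condition (i) holds with $b\lesssim1$. By (4) and Cauchy–Schwarz,
$$\|dR_1(V)\|\lesssim\Gamma(V)\Big(\frac1n\sum_i|\nabla\phi_i(Z_i(V))|^2\Big)^{1/2}.$$
At $V=Y_z$ this is bounded in $L^2$, by (6) and Proposition 3. So (ii) holds with $b\lesssim1$, and the error is $\lesssim\epsilon_n$.

For $R_2$, take $M=\lceil(D/\log n)^{1/(2\beta+1)}\rceil$ and $\eta=\min(\eta_0,\gamma/16)$, and let $k\le\log n$. Now
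$$M^{-\beta}\asymp a\to0,\qquad\sqrt{M/D}\asymp a/\sqrt{\log n}.$$
On the ball in (i), equation (5) gives $|y_i|\lesssim1$, so $|R_2|\le C^k$. The $z$ in (ii) are admissible, and (6) gives $\|y_i(Y_z)\|_{L^{4k}}\lesssim1$. By (4) and (7), $\|dR_2(Y_z)\|$ has $L^2$ norm at most $C^k/a$. Thus (i) and (ii) hold with $b=C_2^k$, where $C_2$ does not depend on $k$.

Choose $k=\lfloor c\log n\rfloor$ with $c$ so small that $b\le n^{\gamma/4}$. The error for $R_2(W)$ is then $\lesssim n^{-\gamma/2}$. The total error is
$$\lesssim\epsilon_n+(a/\log n)^s+a^sn^{-\gamma/2},$$
and the last term is negligible. ∎

### D.4 Proof of Corollary 1

(a) Use a grid of spacing $\epsilon_n$ starting at zero. Let $\hat\tau$ be the last grid point with $\hat F_t\le A\epsilon_n$, or zero if there is none. By Chebyshev's inequality, the last grid point not exceeding $\tau$ fails this test with probability $\lesssim(A-C)^{-2}$. The $l$th grid point after $\tau$ passes with probability $\lesssim(c(l-1)-C-A)^{-2}$, for large $l$. Choose $A$ large, and then sum over $l\ge l_0$ with $l_0$ large.

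(b) Differentiate the polynomial interpolating $\lceil\beta\rceil$ estimates near $t$, spaced $h=(nD)^{-1/(2\beta+1)}$ apart. The error is $\lesssim h^{\beta-1}+\epsilon_n/h\asymp h^{\beta-1}$.

(c) Split the events into $\lceil C\log n\rceil$ independent networks, and apply Theorem 1 to each. Take medians at the points of a grid of spacing $n^{-1/\min(\beta,1)}$. Hoeffding's inequality and a union bound give the claim on the grid, and Hölder continuity extends it to all $t$. ∎

## E Proofs of the lower bounds

We use Le Cam's method [20]. Suppose two priors give values of the target separated by $\Delta$, and laws of the data at total variation distance at most $1/2$. Then the worst-case error is $\gtrsim\Delta$. The conclusion survives discarding prior mass $o(1)$.

If $\mathcal L_f$ is the likelihood ratio of Poisson intensity $(1+f)\mu$ against $\mu$, then
$$\mathbb E_\mu[\mathcal L_f\mathcal L_{f'}]=\exp\int ff'\,d\mu.\tag{8}$$
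Fix a smooth function $0\le g\le1$, supported in $[-1/2,1/2]$, with $g(0)=1$. For $h\le1$, put $g_h(u)=c_0h^\beta g((u-t)/h)$. Here $c_0\le1/100$ is small enough that $g_h$ has Hölder constant at most $L/2$.

### E.1 Theorem 3(a) and (b)

Consider $w_{ij}(u)=\frac12+\theta(u)\zeta_i\zeta_j$ for $i\ne j$, with $\theta(u)\in[1/8,1/4]$. Let $\zeta$ be a balanced sign vector, with one zero entry if $n$ is odd. These networks lie in $\mathcal W_2$ when $\theta$ has Hölder constant at most $L$, and
$$\lambda_2(W(t))=\{\theta(t)(|\zeta|^2-1)-\tfrac12\}/n.$$

For (a), compare $\theta=3/16$ with $\theta=3/16+g_h$, where $h=(nD)^{-1/(2\beta+1)}$. In (8), $\int f^2d\mu\le2c_0^2$, so the laws are close. The eigenvalues differ by $\asymp\epsilon_n$.

For (b), suppose first that $|I|>1/D$, and take $h=1/(4D)$. Let $g^*$ be a translate of $g_h$ supported in $I$ and vanishing at $t$. Choose $\kappa\in[0,1]$ with $\int_I(g_h-\kappa g^*)=0$. The functions $\theta=3/16$ and $\theta=3/16+g_h-\kappa g^*$ give the same law for the counts. Their eigenvalues differ by $\asymp D^{-\beta}$.

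If $|I|\le1/D$, we use the second moment argument of [7]. Take $\theta$ constant and $\zeta$ uniform on $\{\pm1\}^n$. With probability $1-o(1)$, the network is in $\mathcal W_2$ and $\lambda_2=\theta+o(1)$. Let $\zeta'$ be an independent copy of $\zeta$. By (8), the likelihood ratio of the mixture against $w_{ij}\equiv1/2$ has second moment
$$\mathbb E\exp\Big(2\theta^2\rho|I|\sum_{i<j}\zeta_i\zeta_i'\zeta_j\zeta_j'\Big)\le\mathbb E\exp\big(\theta^2\langle\zeta,\zeta'\rangle^2/n\big)\le(1-2\theta^2)^{-1/2}\le\sqrt{8/7}.$$
The mixtures for $\theta=1/8$ and $\theta=1/4$ are each within $1/7$ of this null law in total variation. The error is therefore $\gtrsim1\ge D^{-\beta}$. ∎

### E.2 Theorem 3(c) and the converse in Theorem 2

Let $n_1=\lfloor n/4\rfloor$ and $n_2=n-n_1$. Consider the bipartite network with
$$w_{ij}(u)=b_i(u)=\tfrac12+\xi_ig_h(u),\qquad i\le n_1<j,$$
where $\xi_i\in[0,1]$. Then
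$$\Sigma(W)=n^{-2}\operatorname{diag}\Big(n_2\int bb^\top,\ \mathbf 1\mathbf 1^\top\int|b|^2\Big).$$
At $\xi=0$, each block has one nonzero eigenvalue, equal to $3/64+o(1)$. Varying $\xi$ changes $\Sigma$ by at most $c_0/4$ in norm. So Assumption 3 holds with $d=2$ and $\delta=1/25$, and we may take one leading eigenvector from each block. The one from the second block is constant. Consequently,
$$|X_i(t)|=b_i(t)\sqrt{n_2/n}\in[0.4,0.5]\quad(i\le n_1),\qquad |X_j(t)|<0.3\quad(j>n_1).$$
Let $\chi$ be smooth, equal to one on $[0.4,0.5]$, and supported in $[0.3,0.6]$. For $\phi(x)=\chi(|x|)\psi(|x|\sqrt{n/n_2})$, the target is $n^{-1}\sum_{i\le n_1}\psi(b_i(t))$.

The events of different nodes $i\le n_1$ are independent. For one such node, (8) reads
$$\mathbb E[\mathcal L_\xi\mathcal L_{\xi'}]=e^{\kappa\xi\xi'},\qquad\kappa\le2c_0^2Dh^{2\beta+1}.$$
Taking $h=D^{-1/(2\beta+1)}$ and changing only $\xi_1$ from zero to one proves Theorem 3(c). Taking $h=(nD)^{-1/(2\beta+1)}$, $\psi(x)=x$, and changing every $\xi_i$ from zero to one gives the lower bound $\epsilon_n$.

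For the other term, take $h=(\log n/D)^{1/(2\beta+1)}$, $A=c_0a_n$ and $k=\lceil\log n\rceil$. Draw the $\xi_i$ independently as $l/k$, where $l$ is $\operatorname{Bin}(k,1/2)$ conditioned to be even under one prior and odd under the other. The moments of order less than $k$ agree, because $k$th differences annihilate polynomials of lower degree.

Since $\kappa\le k/5000$, the two mixture likelihood ratios of one node have squared $L^2$ distance at most
$$\sum_{m\ge k}\kappa^m/m!\le2(e\kappa/k)^k\le2n^{-7}.$$
Summing total variation distances over the nodes shows that the full laws are at distance $o(1)$.

Finally, choose
$$\psi(x)=(A/k)^s\cos\{\pi k(x-\tfrac12)/A\}.$$
Then $\|\phi\|_{C^s}\lesssim1$, and the target equals $\pm(n_1/n)(A/k)^s$ under the two priors. This gives the lower bound $(a_n/\log n)^s$. Use whichever of the two test functions gives the larger bound, rescaled to have norm one. ∎

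## F Proofs of the technical propositions

### F.1 Proof of Proposition 1

Let $\bar W_m$ be the average of $W$ over bin $m$. Bounded $\beta$-Hölder functions have a common modulus of continuity, so we can choose $M_0$ with $\|\bar W_m-W(t)\|_2\le r_0/2$ throughout each bin.

For sign vectors $x,y$, the variable $x^\top(A_m-\bar W_m)y$ is a compensated Poisson integral, with jumps $\lesssim M_0/D$ and variance $\lesssim nM_0/D$. Put $\kappa=r_0^4/64$. By Bernstein's inequality, it exceeds $\kappa n$ with probability at most $\exp(-c\kappa^2nD/M_0)$. For large $D_0$, a union bound gives $\|A_m-\bar W_m\|_{\infty\to1}\le\kappa n$ for all $m$, with probability at least $1-e^{-n}$.

Grothendieck's inequality gives $\|\cdot\|_{\infty\to1}\le\|\cdot\|_G\le2\|\cdot\|_{\infty\to1}$. Hence, on bin $m$, the matrix $H=\widetilde W-\bar W_m$ has $\|H\|_{\infty\to1}\le4\kappa n$. Its entries are at most $1/n$ in modulus, so
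$$\|H\|_2^4\le\operatorname{tr}H^4=\sum_{k,l}H_{kl}\,(H_l^\top HH_k)\le n\cdot n^{-2}\cdot4\kappa n=(r_0/2)^4.\qquad∎$$

### F.2 Proof of Proposition 2

By Cauchy's estimate, the homogeneous term of degree $m$ is bounded by $b(\|V-\widetilde W\|/8r_0)^m$. If $\|V-W\|\le2r_0$, the remainder is at most $b\sum_{m>K}(3/8)^m\le b2^{-K}$.

For general $V$, put $x=\max(1,\|V-W\|/r_0)$. On the ball of radius $r_0$ about $V$, we have $\|P\|\le b\sum_{m\le K}(3x/8)^m\le2bx^K$. Cauchy's estimate gives the bound on the derivative. ∎

### F.3 Proof of Proposition 3

For a path $V$ in the range of $\Pi_J$, the norm $\|V\|$ is at most a constant times the maximum of $|x^\top V(t)y|$ over a finite set. We let $x,y$ range over a $1/4$-net of the complex unit sphere, and $t$ over $\lceil\beta\rceil$ equally spaced points inside each bin. This set has $e^{O(n)}$ elements. By (3) and a Gaussian union bound,
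$$\mathbb P\big(\|T_zG\|>C\nu(z)u\big)\le e^{-nu^2},\qquad u\ge1.$$
This gives the fourth moment bound. If $Cc_*\le r_0/2$, it also gives $\mathbb P(\|Y_z-W\|>r_0u)\le e^{-nu^2}$ for $u\ge1$. Since $Kp\lesssim\log^2n$,
$$\mathbb E\Gamma(Y_z)^p\le1+\int_1^\infty Kp\,u^{Kp-1}e^{-nu^2}du\le2.$$

Circular symmetry gives $\mathbb ER(Y_z)=R(T_zW)$. By (3), the gradient of $R(Y_z)$ in the real and imaginary parts of $g$ has length $\lesssim\nu(z)n^{-1/2}\|dR(Y_z)\|$. The Gaussian Poincaré inequality completes the proof. ∎

### F.4 Proof of Proposition 4

Fix $\alpha$ with $|\alpha|=m$ and $\langle\alpha\rangle=k$. The polydisc with radii $\alpha_j/(m\eta\theta^j)$ lies in $\{|z|_\theta\le1/\eta\}$. By Cauchy's estimate,
$$\|f_\alpha\|\le b\,\eta^m\theta^k\frac{m^m}{\prod_j\alpha_j^{\alpha_j}}\le b\,(e\eta)^m\theta^k\frac{m!}{\alpha!}.$$
The sum of $m!/\alpha!$ over these $\alpha$ counts the sequences in $[J]^m$ with sum $k$, so it is at most $\binom{k-1}{m-1}$. Summing over $m$ by the binomial theorem gives the claim. ∎

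### F.5 Proof of Proposition 5

*Discretisation.* By (i), (2) and the Schwarz lemma,
$$|R(\Pi_JW)-R(W)|\lesssim b\eta2^{-\beta J}.$$

*Bias.* By (i) and (2), Proposition 4 applies to $f(z)=R(T_zW)$ with $\theta=2^{-\beta}$. Since $1+e\eta\le2^{\beta/2}$,
$$|R(\Pi_JW)-R^\sharp(W)|\le be\eta\sum_{k>J}2^{-\beta k}(1+e\eta)^{k-1}\lesssim b\eta\,2^{-\beta J}(1+e\eta)^J.$$
By Lemma 1, $\mathbb E\mathcal J(R^\sharp)=R^\sharp(W)$.

*Variance.* Regard $f(z)=R(Y_z)-R(T_zW)$ as a polynomial with values in $L^2$. By (ii), its norm is at most $2bn^{-1/2}$ on $\{|z|_{\sqrt2}\le1/\eta\}$, and $\|f(0)\|_{L^2}\le b\eta n^{-1/2}$. Lemma 1 and Proposition 4 with $\theta=\sqrt2$ give
$$\operatorname{Var}\{\mathcal J(R^\sharp)\}^{1/2}\le\Big\|\sum_{\langle\alpha\rangle\le J}f_\alpha\Big\|_{L^2}\lesssim b\eta\,n^{-1/2}2^{J/2}(1+e\eta)^J.$$

Finally, $2^{-\beta J}\asymp n^{-1/2}2^{J/2}\asymp n^{-\gamma}$ and $(1+e\eta)^J\lesssim n^{4\eta}$. Adding the three bounds proves the proposition. ∎
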